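\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathsf D}
\newcommand{\R}{\mathsf R}
\newcommand{\Ec}{\mathsf E_c}
\newcommand{\Es}{\mathsf E_s}
\newcommand{\Ecr}{\mathsf E_{\mathrm{cr}}}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Integrated Sensing and Communication in the High-Reliability Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-alphabet integrated sensing and communication (ISAC) system with i.i.d.\ states, whose transmitter may use an echo both to estimate the states and to adapt its inputs. The probabilities of decoding error and of excess distortion must both decay exponentially. We determine the optimal tradeoff between rate, distortion and the two exponents whenever the decoding exponent is at most a critical value. This value is positive at every positive rate if the echo is noisy, in the sense that it does not reveal the information density. The characterization uses a sequence of deterministic games and has an explicit convergence rate. Under regularity conditions and for sufficiently small exponents, it reduces to a single-letter formula in which the worst channel for communication and the worst channel for sensing must produce the same echo. For a noisy echo and an active expected-distortion constraint, we also determine the reliability function at rates near the capacity-distortion function. In a binary example whose echo is erased with probability $p$, adaptation multiplies this exponent by a factor that tends to $1/p$.
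\end{abstract}

\section{Introduction}
In the basic information-theoretic model of integrated sensing and communication (ISAC), a transmitter sends a message over a channel with i.i.d.\ states and estimates these states from an echo \cite{Kobayashi,Ahmadipour}. Its capacity-distortion function is attained by codes that ignore the echo, with sensing acting as an input cost. Nikbakht, Wigger, Shamai and Poor \cite{Nikbakht} asked how the decoding error probability enters this tradeoff. Their bounds also involve the echo only through the cost.

We consider this question when failures must be exponentially rare. Here the echo has a second use: it tells the transmitter which of its two tasks is in danger, and the transmitter can shift its input distribution toward that task. The problem is to find how much such adaptation can gain.

Strong converses for i.i.d.\ states are known for bi-static ISAC \cite{Strong}. Sensing exponents have been studied for a state that is fixed over the block \cite{Joudeh,Chang}. There, adaptation helps because the state can be learned, and \cite{Chang} gives an inner bound for adaptive codes. For channel coding without constraints, the sphere-packing bound holds even with perfect feedback \cite{Nakiboglu}. With noisy feedback, gains in the exponent were established in \cite{Burnashev,Kim}, but exact results at positive rates are scarce. Steering the input distribution by perfect feedback improves second-order rates in \cite{Wagner,Mahmood}.

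We prove three results, all for finite alphabets.
\begin{itemize}
\item We characterize the achievable rates, distortions and exponents of adaptive codes, for every sensing exponent and every decoding exponent up to a critical value (Theorems~\ref{th1} and~\ref{th2}, Proposition~\ref{prop1}). For a noisy echo, the critical value is positive at all positive rates.
\item We give a single-letter converse for every channel, and show that it is tight at regular distortion levels when both exponents are sufficiently small (Theorem~\ref{th3}). Adaptive codes can strictly outperform all non-adaptive codes, although the states cannot be predicted.
\item For the expected-distortion criterion of \cite{Nikbakht}, with a noisy echo and an active constraint, we find the reliability function at high rates (Theorem~\ref{th4}). It is a sphere-packing exponent whose test channel must preserve the law of the echo.
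\end{itemize}

Several ingredients are borrowed. Subblocks and a pigeonhole argument were used for feedback converses by Augustin; see \cite{Nakiboglu}. We combine them with the method of types \cite{CK} and with Blackwell's approachability argument \cite{Blackwell} in its exponential-weights form \cite{CBL}. Our exchange of the order of moves follows the extremal-aiming idea of differential games \cite{KS}; see also \cite{Vieille}. Exceeding an expected-cost budget on rare events is a familiar use of feedback, for example in \cite{Kim}.

\section{Problem Setup}
The channel model is that of \cite{Nikbakht}. All alphabets are finite, every output $y$ can occur for some input, and logarithms are natural. The message $M$ is uniform on $\{1,\dots,\mathsf M\}$, and the states $S_i$ are i.i.d.\ $\sim P_S$ and independent of $M$. At time $i$ the transmitter sends $X_i=f_i(M,Z^{i-1})$. A memoryless channel $W(y,z|x,s)$ delivers $Y_i$ to the receiver and the echo $Z_i$ to the transmitter. The receiver outputs $\hat M=g(Y^n)$ and the transmitter outputs $\hat S^n=h(X^n,Z^n)$. A code is \emph{open-loop} if its inputs depend on $M$ only.

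For a finite distortion measure $d\ge0$, write $d(S^n,\hat S^n)=\frac1n\sum_i d(S_i,\hat S_i)$ and
\begin{equation}
\epsilon^{(n)}:=\Pr[\hat M\ne M],\qquad
\delta^{(n)}(\D):=\Pr[d(S^n,\hat S^n)>\D],\qquad
\Delta^{(n)}:=\E[d(S^n,\hat S^n)].
\end{equation}

\begin{definition}
The quadruple $(\R,\D,\Ec,\Es)$ is achievable if, for every $\eta>0$ and all large $n$, some code satisfies
\begin{equation}
\log\mathsf M\ge n(\R-\eta),\qquad \epsilon^{(n)}\le e^{-n(\Ec-\eta)},\qquad \delta^{(n)}(\D+\eta)\le e^{-n(\Es-\eta)}.
\end{equation}
The reliability function $\mathsf E(\R,\D)$ is the supremum of the exponents $\Ec$ for which this holds with the last condition replaced by $\Delta^{(n)}\le\D+\eta$.
\end{definition}

The set of achievable quadruples is closed. We fix $\R,\Ec,\Es>0$ and $\D\ge0$.

\section{Estimators and Test Channels}
The system induces the kernels $W_c(y,z|x)$, $W_s(s,z|x)$, $W_Y(y|x)$ and $W_Z(z|x)$. Since
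\begin{equation}\label{eq:post}
\Pr[m,s^n,z^n]=\frac1{\mathsf M}\prod_{i=1}^nW_s\big(s_i,z_i\,|\,f_i(m,z^{i-1})\big),
\end{equation}
the states are independent given $(M,Z^n)$, with laws $W_s(\cdot|X_i,Z_i)$. The expected distortion is thus minimized by the symbolwise Bayes estimator $\hat s^*(x,z)$ \cite{Ahmadipour}. Let $c(x):=\E[d(S,\hat s^*(x,Z))|X=x]$ and $c(P):=\sum_xP(x)c(x)$.

\emph{Test channels} $V(y,z|x)$, $T(s,z|x)$ and $U(z|x)$ are kernels that vanish wherever $W_c$, $W_s$ and $W_Z$, respectively, vanish. We write $V_Z,T_Z$ for echo marginals and $V_x,T_x,U_x$ for rows. Let $K(P,V):=D(V\|W_c|P)$, and define $K(P,T)$ and $K(P,U)$ in the same way. Let $I(P,V)$ be the mutual information between $X$ and $Y$ under $PV$, and $I(P):=I(P,W_c)$. For a symbolwise estimator $\hat s(x,z)$, put
\begin{equation}
d_{\hat s}(P,T):=\sum_{x,s,z}P(x)T(s,z|x)\,d(s,\hat s(x,z)),\qquad d_*(P,T):=\min_{\hat s}d_{\hat s}(P,T).
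\end{equation}
The functions $K$, $I$ and $-d_*$ are continuous, concave in $P$ and convex in the test channel. In fact $K$ and $d_*$ are linear in $P$. The capacity-distortion function is $\mathsf C(\D)=\max_{c(P)\le\D}I(P)$, and $\mathsf C:=\max_PI(P)$.

For $\rho,\theta\ge0$ define
\begin{align}
F_\rho(P,U)&:=\min_{V:V_Z=U}\,[K(P,V)+\rho I(P,V)],\\
H_\theta(P,U)&:=\max_{\hat s}\min_{T:T_Z=U}[K(P,T)-\theta d_{\hat s}(P,T)]
=K(P,U)-\sum_{x,z}P(x)U(z|x)\Lambda_\theta(x,z),\label{eq:H}\\
\Lambda_\theta(x,z)&:=\min_{s'\in\hat{\mathcal S}}\log\sum_sW_s(s|x,z)e^{\theta d(s,s')}.\label{eq:Lam}
\end{align}
The second form in \eqref{eq:H} follows from the chain rule and the Gibbs variational formula. Both $F_\rho$ and $H_\theta$ are concave in $P$ and convex in $U$. Both are continuous; for $F_\rho$, write $V=U(z|x)V(y|x,z)$ and minimize over the second factor.

For $X\sim P$ sent over the true channel, let $\imath:=\log\frac{W_Y(Y|X)}{P_Y(Y)}$ and $\mathsf d:=d(S,\hat s^*(X,Z))$. We call the echo \emph{noisy} if, for every $P$ with $I(P)>0$, the variable $\imath$ is not almost surely a function of $(X,Z)$. This holds, for instance, if all entries of $W_c$ are positive. For a noisy echo,
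\begin{equation}\label{eq:noisy}
F_\rho(P,W_Z)<\rho I(P)\qquad\text{whenever }\rho>0\text{ and }I(P)>0.
\end{equation}
Indeed, for some $(x,z)$ we can move a small mass between two possible outputs with different values of $\imath$. This lowers $I$ to first order and raises $K$ only to second order.

\section{Main Results}
\subsection{The Rate-Distortion-Exponent Region}
Consider a deterministic game of $k$ rounds. In round $j$ the transmitter chooses a pmf $P_j$ and nature chooses a test channel $U_j$. The resulting sequence is a \emph{play}, and a bar denotes an average over its rounds. Put
\begin{equation}
\phi_\rho:=\frac{F_\rho-\rho\R-\Ec}{1+\rho},\qquad
\psi_\theta:=\frac{H_\theta+\theta\D-\Es}{1+\theta},\qquad
\mu:=\min\Big\{\max_{0\le\rho\le1}\bar\phi_\rho,\ \sup_{\theta\ge0}\bar\psi_\theta\Big\}.
\end{equation}
We call $\mu$ the \emph{margin} of the play. Let $\mathsf B$ be the largest of $\R,\D,\Ec,\Es,\max d,\log|\mathcal X|$ and $\log(1/w)$, where $w$ is the smallest positive entry of $W_c$ and $W_s$. Then $|\phi_\rho|,|\psi_\theta|\le\mathsf B$, and these functions are $2\mathsf B$-Lipschitz in $\rho/(1+\rho)$ and $\theta/(1+\theta)$. Hence they are equicontinuous in $(P,U)$, and $\mu$ is continuous. Define
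\begin{equation}\label{eq:G}
\mathsf G_k:=\min_{U_1}\max_{P_1}\cdots\min_{U_k}\max_{P_k}\mu .
\end{equation}
Let $\mathcal M$ be the convex hull of the pairs $(I(P,V),K(P,V))$ for which $V$ attains $F_1(P,V_Z)$. It is compact. The \emph{critical exponent} is
\begin{equation}
\Ecr(\R):=\min\{\kappa:(r,\kappa)\in\mathcal M,\ r\ge\R\},\qquad\min\emptyset:=\infty .
\end{equation}

\begin{theorem}[Achievability Bound]\label{th1}
If $\mathsf G_k\ge0$, then $(\R-\gamma_k,\D+\gamma_k,\Ec-\gamma_k,\Es-\gamma_k)$ is achievable, where $\gamma_k:=6\mathsf B\sqrt{\log(2k)/k}$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:ach}.\end{IEEEproof}

\begin{theorem}[Converse Bound]\label{th2}
If $\Ec\le\Ecr(\R)$ and $\mathsf G_k<0$ for some $k$, then $(\R,\D,\Ec,\Es)$ is not achievable.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\begin{proposition}\label{prop1}
For $\Ec\le\Ecr(\R)$, the quadruple $(\R,\D,\Ec,\Es)$ is achievable if and only if $\mathsf G_k\ge0$ for all $k$. If the echo is noisy, then $\Ecr(\R)>0$ for every $\R>0$.
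\end{proposition}
\begin{IEEEproof}
The first claim follows from the two theorems because $\gamma_k\to0$. If $\Ecr(\R)=0$, one of the pairs that generate $\mathcal M$ has $K=0$ and $I\ge\R$. Its input pmf satisfies $F_1(P,W_Z)=I(P)>0$, contrary to \eqref{eq:noisy}.
\end{IEEEproof}

\subsection{A Single-Letter Formula}
For $\lambda\ge0$ let
\begin{equation}\label{eq:J}
J(P,\lambda):=\min_{\substack{V,T:\ V_Z=T_Z\\ K(P,V)\le\Ec,\ K(P,T)\le\Es}}\big[I(P,V)+\lambda\big(\D-d_*(P,T)\big)\big].
\end{equation}
This function is continuous, since the divergence constraints are convex and the true channel satisfies them strictly.

\begin{definition}\label{def:reg}
The level $\D$ is \emph{regular} if there are $\lambda_0>0$ and a pmf $P_0$, with $c(P_0)=\D$, support $\mathcal X_0$ and output pmf $Q_0$, such that:
\begin{enumerate}
\item[(i)] $D(W_Y(\cdot|x)\|Q_0)-\lambda_0c(x)$ attains its maximum over $x$ exactly on $\mathcal X_0$;
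\item[(ii)] the pmfs $W_Y(\cdot|x)$, $x\in\mathcal X_0$, are linearly independent, and $c$ is not constant on $\mathcal X_0$;
\item[(iii)] the Bayes estimate $\hat s^*(x,z)$ is unique whenever $P_0(x)W_Z(z|x)>0$;
\item[(iv)] under $P_0$, neither $\imath$ nor $\mathsf d$ is almost surely a function of $(X,Z)$.
\end{enumerate}
\end{definition}

Condition (i) is the strict form of the optimality condition for $\mathsf C(\D)$. For binary inputs, (i) and (ii) hold whenever $\D>\min_xc(x)$ and $\mathsf C(\D)<\mathsf C$.

\begin{theorem}[Single-Letter Tradeoff]\label{th3}
For every channel, an achievable quadruple satisfies
\begin{equation}\label{eq:single}
\R\le\mathsf C(\D,\Ec,\Es):=\inf_{\lambda\ge0}\max_PJ(P,\lambda).
\end{equation}
If $\D$ is regular, there is $\tau_0>0$ such that, for all $\Ec,\Es\in(0,\tau_0)$, condition \eqref{eq:single} is also sufficient for achievability.
\end{theorem}
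\begin{IEEEproof}See Appendix~\ref{app:single}.\end{IEEEproof}

In \eqref{eq:J}, $V$ is a channel behavior that causes decoding errors and $T$ is one that causes excess distortion. The transmitter must guard against both with the same inputs only if it cannot tell them apart. This is the meaning of the constraint $V_Z=T_Z$.

\subsection{Expected Distortion}
Let $F(\rho,\D):=\max_{c(P)\le\D}F_\rho(P,W_Z)$ and $E_0(\rho):=\max_P\min_UF_\rho(P,U)$. We have $F(\rho,\D)\le\rho\mathsf C(\D)$, and $E_0(\rho)/\rho\to\mathsf C$ as $\rho\downarrow0$. If $\mathsf C(\D)<\mathsf C$, we can therefore fix $\rho_0\in(0,1]$ with $F(\rho,\D)\le E_0(\rho)$ on $[0,\rho_0]$. Put $\R_0:=F(\rho_0,\D)/\rho_0$.

\begin{theorem}[Reliability Function]\label{th4}
Suppose that the echo is noisy and $0<\mathsf C(\D)<\mathsf C$. Then $\R_0<\mathsf C(\D)$, and for $\R_0<\R<\mathsf C(\D)$,
\begin{equation}\label{eq:pin}
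\mathsf E(\R,\D)=\max_{0\le\rho\le\rho_0}[F(\rho,\D)-\rho\R]
=\max_{P:\,c(P)\le\D}\ \min_{\substack{V:\ V_Z=W_Z\\ I(P,V)\le\R}}K(P,V).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rel}.\end{IEEEproof}

\begin{remark}
We do not use the converse of \cite{Nikbakht}, which cannot hold as stated when $\D>\min_xc(x)$ and $\mathsf C(\D)<\mathsf C$. At a fixed error probability $\epsilon$, a code may devote a fraction $\epsilon/2$ of its messages to pure sensing and encode the others at a cost above $\D$. Its rate then exceeds $\mathsf C(\D)$ by a constant. The same effect is known for expected power constraints \cite{Truong}.
\end{remark}

\section{Comparisons and Examples}
\subsection{Open-Loop Codes}
For regular $\D$ and $X\sim P_0$, define
\begin{align}
\mathsf V_c&:=\E\,\Var[\imath|X,Z],&\mathsf V_s&:=\E\,\Var[\lambda_0\mathsf d|X,Z],&
\mathsf V_e&:=\E\,\Var\big[\E[\imath-\lambda_0\mathsf d|X,Z]\,\big|X\big],\notag\\
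\mathsf V_c'&:=\E\,\Var[\imath|X],&\mathsf V_s'&:=\E\,\Var[\lambda_0\mathsf d|X].
\end{align}

\begin{proposition}\label{prop2}
Let $\D$ be regular and $\tau:=\max\{\Ec,\Es\}\to0$. The largest achievable rate is $\mathsf C(\D)-\Gamma+o(\sqrt\tau)$, where
\begin{equation}\label{eq:Gamma}
\Gamma:=\max_{0\le\kappa\le\min\{\Ec,\Es\}}\Big[\sqrt{2\mathsf V_e\kappa}+\sqrt{2\mathsf V_c(\Ec-\kappa)}+\sqrt{2\mathsf V_s(\Es-\kappa)}\Big].
\end{equation}
Open-loop codes achieve at most $\mathsf C(\D)-\sqrt{2\mathsf V_c'\Ec}-\sqrt{2\mathsf V_s'\Es}+o(\sqrt\tau)$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:exp}.\end{IEEEproof}

An open-loop code thus needs a separate safety margin for each task. An adaptive code needs only one margin for the fluctuations that the echo reveals.

\subsection{Binary Channel with Multiplicative State and Erased Echo}
Take $Y=SX$ with $S\sim\mathrm{Bernoulli}(q)$, $0<q<1/2$, and Hamming distortion, as in \cite{Nikbakht}. Let $Z$ be $Y$ erased independently with probability $p\in(0,1)$. This echo is noisy. For $\alpha=P(1)$ we have $c(P)=q(1-\alpha(1-p))$ and $I(P)=I_b(\alpha,q)$, where $I_b(\alpha,r):=H_b(\alpha r)-\alpha H_b(r)$ and $H_b$ is the binary entropy. Fix $\alpha$ strictly between the capacity-achieving value and $1$. The corresponding level $\D=c(P)$ is regular.

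\subsubsection{Excess distortion}
Given $X$, the variables $\E[\imath|X,Z]$ and $\E[\mathsf d|X,Z]$ are uncorrelated. Hence $\mathsf V_e=a_1^2+a_2^2$, where $a_1,a_2>0$ are given by
\begin{equation}
a_1^2=\mathsf V_c'-\mathsf V_c=(1-p)\alpha q(1-q)\log^2\frac{1-q\alpha}{\alpha(1-q)},\qquad
a_2^2=\mathsf V_s'-\mathsf V_s=\lambda_0^2\alpha q^2p(1-p).
\end{equation}
For $\Ec=\Es=\tau$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}
\frac{\Gamma}{\sqrt{2\tau}}=\sqrt{a_1^2+a_2^2+(\sqrt{\mathsf V_c}+\sqrt{\mathsf V_s})^2}
<\sqrt{(a_1+a_2)^2+(\sqrt{\mathsf V_c}+\sqrt{\mathsf V_s})^2}\le\sqrt{\mathsf V_c'}+\sqrt{\mathsf V_s'}.
\end{equation}
For all small $\tau$, adaptation therefore strictly increases the rate.

\subsubsection{Expected distortion}
A test channel with $V_Z=W_Z$ can change the law of $Y$ only where $X=1$ and the echo is erased. Let $r_u:=\max\{r\le q:I_b(u,r)\le\R\}$, and let $D_b$ be the binary divergence. For $\R_0<\R<\mathsf C(\D)$, Theorem~\ref{th4} gives
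\begin{equation}
\mathsf E(\R,\D)=\max_{\alpha\le u\le1}\ u\,p\,D_b\Big(q-\frac{q-r_u}{p}\,\Big\|\,q\Big).
\end{equation}
Open-loop codes obey the sphere-packing bound $\max_{\alpha\le u\le1}uD_b(r_u\|q)$, by \cite[Ch.~10]{CK} applied to a constant-composition subcode. This is strictly smaller, because $D_b(\cdot\|q)$ is strictly convex. As $\R\uparrow\mathsf C(\D)$, we have $r_u\to q$ uniformly in $u$, so the ratio of the two exponents tends to $1/p$. An echo that is lost one time in ten thus improves the exponent near $\mathsf C(\D)$ about tenfold.

\section{Proof of Theorem~\ref{th1}}\label{sec:ach}
We use the minimax theorem for continuous concave-convex functions on compact convex sets, and the standard bounds on type classes \cite[Ch.~2]{CK}. The symbol $\poly$ denotes a polynomial that may depend on $k$ and other fixed parameters, but not on the code.

\begin{lemma}[Exponential weights \cite{CBL}]\label{lem:ew}
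Let $r_1,\dots,r_k\in[-b,b]^N$ and $\xi=b^{-1}\sqrt{2\log N/k}$. Let $w_j$ be the pmf proportional to $\exp(\xi\sum_{i<j}r_i)$, coordinate by coordinate. If $\langle w_j,r_j\rangle\le0$ for all $j$, then each coordinate of $\bar r$ is at most $b\sqrt{2\log N/k}$.
\end{lemma}
\begin{IEEEproof}
The coordinate sum of $\exp(\xi\sum_{i\le j}r_i)$ starts at $N$. By Hoeffding's lemma, each round multiplies it by at most $e^{\xi^2b^2/2}$. Take logarithms after round $k$.
\end{IEEEproof}

\begin{lemma}\label{lem:code}
Suppose that the transmitter, choosing $P_j$ \emph{before} it sees $U_j$, can guarantee $\mu\ge-\gamma$ in the $k$-round game. Then $(\R-\gamma,\D+\gamma,\Ec-\gamma,\Es-\gamma)$ is achievable.
\end{lemma}

We first construct such a strategy with $\gamma=\gamma_k$, and then prove Lemma~\ref{lem:code}.

\subsection{Exchanging the Order of Moves}
Let $\chi(P,U)$ be the vector of the $2k$ functions $\phi_\rho$ with $\frac\rho{1+\rho}=\frac i{2k}$ and $\psi_\theta$ with $\frac\theta{1+\theta}=\frac ik$, for $0\le i<k$. Alongside the real play $(P_j,U_j)$, the transmitter runs a virtual play $(P_j',U_j')$ of the game \eqref{eq:G}. Put $r_j=\chi(P_j',U_j')-\chi(P_j,U_j)$, and let $w_j$ be as in Lemma~\ref{lem:ew} with $b=2\mathsf B$.

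In round $j$, let $(P_j,U_j')$ be a saddle point of $\langle w_j,\chi\rangle$. The transmitter plays $P_j$ and takes $P_j'$ to be its optimal reply to $U_j'$ in the virtual game. For every $U_j$,
\begin{equation}
\langle w_j,\chi(P_j',U_j')\rangle\le\langle w_j,\chi(P_j,U_j')\rangle\le\langle w_j,\chi(P_j,U_j)\rangle ,
\end{equation}
so Lemma~\ref{lem:ew} applies. The virtual margin is at least $\mathsf G_k\ge0$, and restricting $\rho,\theta$ to the grid loses at most $2\mathsf B/k$. The real margin is therefore at least $-2\mathsf B/k-2\mathsf B\sqrt{2\log(2k)/k}\ge-\gamma_k$.

\subsection{Codebook Generation}
To prove Lemma~\ref{lem:code}, fix $\gamma'>\gamma$ and let $n=k\ell$. Appending fewer than $k$ symbols handles the other blocklengths. Put $\R'=\R-\gamma'$ and $\mathsf M=\lceil e^{n\R'}\rceil$. For each message $m$, subblock $j\le k$ and $\ell$-type $P$, draw $x^\ell(m,j,P)$ independently and uniformly from the type class of $P$.

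\subsection{Encoding}
In subblock $j$, the transmitter obtains $P_j$ from its strategy, rounds it to a nearest $\ell$-type $\tilde P_j$, and sends $x^\ell(M,j,\tilde P_j)$. It takes $U_j$ to be the conditional type of the echo, with rows of $W_Z$ for unused letters. By equicontinuity, every rounded play $(\tilde P_j,U_j)$ has margin greater than $-\gamma'$ for large $\ell$. Bars now refer to this play.

\subsection{Estimation}
After the last subblock, the transmitter picks $\theta$ with $\bar\psi_\theta\ge-\gamma'$. At each position it outputs the estimate that attains $\Lambda_\theta(X_i,Z_i)$ in \eqref{eq:Lam}.

\subsection{Decoding}
The receiver does not know which types were used. It chooses a message that maximizes
\begin{equation}
\frac1k\sum_{j=1}^k\max_P\hat I\big(x^\ell(m,j,P);y_j^\ell\big),
\end{equation}
where $\hat I$ is the empirical mutual information and $y_j^\ell$ is the $j$th output subblock.

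\subsection{Error Analysis}
The inputs of a subblock are fixed when it starts. Hence a given sequence of joint types $\tilde P_jV_j$ of $(X,Y,Z)$ has probability at most $e^{-n\bar K}$, where $\bar K$ and $\bar I$ denote the averages of $K(\tilde P_j,V_j)$ and $I(\tilde P_j,V_j)$. On this event the sent message scores at least $\bar I$.

The codewords of any other message are independent of the sent codewords and of $(Y^n,Z^n)$. By a union bound over types and joint types, that message scores at least $\bar I$ with conditional probability at most $\poly e^{-n\bar I}$. The conditional error probability is thus at most $\poly e^{-n\rho(\bar I-\R')}$ for every $\rho\in[0,1]$. Summing over type sequences shows that some codebook satisfies
\begin{equation}\label{eq:rc}
\epsilon^{(n)}\le\poly\max_{\text{plays}}\exp\Big(-n\max_{0\le\rho\le1}[\bar F_\rho-\rho\R']\Big),
\end{equation}
where the maximum is over the rounded plays that the strategy allows. The bound on the margin makes this at most $\poly e^{-n(\Ec-\gamma')}$.

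\subsection{Excess Distortion}
For every codebook, a given play has probability at most $\exp(-\ell\sum_jK(\tilde P_j,U_j))$. Conditionally on $(M,Z^n)$, \eqref{eq:post} and the Chernoff bound show that the distortion exceeds $\D+\gamma'$ with probability at most $\exp(\sum_i\Lambda_\theta(X_i,Z_i)-n\theta(\D+\gamma'))$. By \eqref{eq:H}, the product of the two bounds is
\begin{equation}
\exp\big(-n[\bar H_\theta+\theta(\D+\gamma')]\big)\le e^{-n(\Es-\gamma')}.
\end{equation}
There are $\poly$ plays. Letting $\gamma'\downarrow\gamma$ proves Lemma~\ref{lem:code} and Theorem~\ref{th1}.

\section{Conclusions}
We have characterized the rate-distortion-exponent region of adaptive finite-alphabet ISAC for decoding exponents up to $\Ecr(\R)$, and obtained a single-letter form for regular distortion levels and small exponents. The echo does not change the capacity-distortion function, but it can strictly enlarge this region. Decoding exponents above $\Ecr(\R)$ are not settled here in general; that case includes the low-rate reliability function of an ordinary discrete memoryless channel. Our exact results also exclude the perfect echo $Z=Y$ at rates below $\mathsf C$, although Theorem~\ref{th1} and the converse \eqref{eq:single} apply to it.

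\appendices
\section{Proof of Theorem~\ref{th2}}\label{app:conv}
Consider any code of length $n=k\ell$ and any play. Let $\Pr_U$ be the law of $(M,Z^n)$ when $U_j$ replaces $W_Z$ in subblock $j$. Let $\mathcal A$ be the event that the inputs in subblock $j$ have type $P_j$ for every $j$.

\begin{lemma}\label{lem:com}
Fix $k$ and $\sigma>0$, and suppose that $\Pr_U[\mathcal A]\ge1/\poly$. The following hold for large $n$, uniformly over codes and plays.
\begin{enumerate}
\item[(a)] Let $V_j$ have echo marginals $U_j$, and let $\bar I,\bar K$ be the averages of $I(P_j,V_j),K(P_j,V_j)$. If $\bar I\le\frac1n\log\mathsf M-\sigma/2$, then $\epsilon^{(n)}\ge e^{-n(\bar K+o(1))}$.
\item[(b)] If $\sup_\theta\bar\psi_\theta\le-\sigma$, then $\delta^{(n)}(\D+\sigma/2)\ge e^{-n(\Es-\sigma+o(1))}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $\Pr_V$ be the law of $(M,Y^n,Z^n)$ under the channels $V_j$. Its $(M,Z^n)$-marginal is $\Pr_U$. By the Azuma--Hoeffding inequality, outside an event of probability $O(e^{-\sqrt n/2})$, each count of $(x,y,z)$ in subblock $j$ is within $n^{3/4}$ of $V_j(y,z|x)$ times the count of $x$. Hence there are conditional types $\hat V_j$, with $P_j\hat V_j-P_jV_j=o(1)$, such that the event $\mathcal A'\subseteq\mathcal A$ on which they occur has $\Pr_V[\mathcal A']\ge1/\poly$. An empirical law maximizes the likelihood, so $\Pr_{\hat V}[\mathcal A']\ge\Pr_V[\mathcal A']$.

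Let $\hat Q_j$ be the $Y$-marginal of $P_j\hat V_j$, and let $j(i)$ be the subblock of time $i$. On $\mathcal A'$,
\begin{equation}
\Pr_{\hat V}[m,y^n,z^n]=\frac{e^{n(\bar I+o(1))}}{\mathsf M}\prod_{i=1}^n\hat Q_{j(i)}(y_i)\,\hat V_{j(i)}\big(z_i\,|\,f_i(m,z^{i-1}),y_i\big),
\end{equation}
where undefined conditional pmfs are chosen arbitrarily. Put $m=g(y^n)$, sum over $z_n,\dots,z_1$ in this order, and then sum over $y^n$. This gives $\Pr_{\hat V}[\mathcal A',\hat M=M]\le e^{n(\bar I+o(1))}/\mathsf M$, which is exponentially small. Thus $\Pr_{\hat V}[\mathcal A',\hat M\ne M]\ge1/\poly$. On $\mathcal A'$ the true law equals $e^{-n(\bar K+o(1))}\Pr_{\hat V}$, which proves (a).

(b) Let $\kappa$ be the average of $K(P_j,U_j)$. The same argument without $Y^n$ gives an event $\mathcal A'$, of true probability at least $e^{-n(\kappa+o(1))}$, on which $(X,Z)$ has joint type $P_jU_j+o(1)$ in subblock $j$.

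Fix $(m,z^n)\in\mathcal A'$. This fixes $x^n$ and $\hat s^n$; let $\nu$ be the joint type of $(x^n,z^n,\hat s^n)$. Consider kernels $q(s|x,z,s')$ that are absolutely continuous with respect to $W_s(s|x,z)$. By \eqref{eq:H}, \eqref{eq:Lam} and equicontinuity, for $t=\theta/(1+\theta)$,
\begin{equation}
\min_q\Big[(1-t)\big(\kappa+D(q\|W_s|\nu)-\Es\big)+t\big(\D-\E_{\nu q}[d]\big)\Big]\le\bar\psi_\theta+o(1)\le-\sigma+o(1).
\end{equation}
The error term is uniform in $t$, and the final bound extends to $t=1$ by continuity. The bracket is linear in $t$ and convex in $q$. By the minimax theorem, a single $q$ satisfies both $\kappa+D(q\|W_s|\nu)\le\Es-\sigma+o(1)$ and $\E_{\nu q}[d]\ge\D+\sigma-o(1)$.

Round $q$ to a conditional type without enlarging its support. This changes both quantities by $o(1)$. By \eqref{eq:post}, $S^n$ has this conditional type with conditional probability at least $e^{-nD(q\|W_s|\nu)}/\poly$. Summing over $\mathcal A'$ proves (b).
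\end{IEEEproof}

Call a play \emph{$\sigma$-bad} if $\sup_\theta\bar\psi_\theta\le-\sigma$, or if there are $V_j$ with echo marginals $U_j$ such that $\bar I\le\R-\sigma$ and $\bar K\le\Ec-\sigma$.

\begin{lemma}\label{lem:bad}
If, for some $k$ and $\sigma>0$, nature can force a $\sigma$-bad play while choosing $U_j$ before it sees $P_j$, then $(\R,\D,\Ec,\Es)$ is not achievable.
\end{lemma}
\begin{IEEEproof}
Run a code of length $k\ell$ with the echo of subblock $j$ generated by the channel that nature chooses from the input types of the earlier subblocks. Some sequence of types $(P_j)$ has probability at least $(\ell+1)^{-k|\mathcal X|}$. It determines the channels $(U_j)$, and on the corresponding event $\mathcal A$ the law of this experiment agrees with $\Pr_U$. The play is $\sigma$-bad, so Lemma~\ref{lem:com} contradicts achievability for $\eta=\sigma/2$.
\end{IEEEproof}

Now let $\sigma=-\mathsf G_k>0$, so that nature can force $\mu\le-\sigma$. Since $\mathcal M$ is compact and $\Ec\le\Ecr(\R)$, there is $\sigma'\in(0,\sigma]$ with $\Ecr(\R-\sigma')>\Ec-\sigma$. We show that every play with $\mu\le-\sigma$ is $\sigma'$-bad. This is immediate unless
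\begin{equation}\label{eq:fail}
\bar F_\rho\le\Ec-\sigma+\rho(\R-\sigma)\qquad\text{for all }\rho\in[0,1].
\end{equation}
Let $V_j^\rho$ attain $F_\rho(P_j,U_j)$. It is unique on the support of $P_j$ by strict convexity of $K$, so the resulting averages $\bar I(\rho)$ and $\bar K(\rho)$ are continuous in $\rho$.

If $\bar I(1)\ge\R-\sigma'$, then \eqref{eq:fail} gives $\bar K(1)\le\Ec-\sigma<\Ecr(\R-\sigma')$. This is impossible because $(\bar I(1),\bar K(1))\in\mathcal M$. So there is a smallest $\rho\in[0,1]$ with $\bar I(\rho)\le\R-\sigma'$. Either $\rho=0$ or equality holds, and in both cases
\begin{equation}\label{eq:smallest}
\bar K(\rho)=\bar F_\rho-\rho(\R-\sigma')\le\Ec-\sigma .
\end{equation}
The play is $\sigma'$-bad, and Lemma~\ref{lem:bad} proves the theorem.

\section{Proof of Theorem~\ref{th3}}\label{app:single}
Write $v=(V,T)$ for a pair with $V_Z=T_Z$, and $\Phi(P,\lambda,v)$ for the objective in \eqref{eq:J}. Call $v$ \emph{feasible} for $P$ if it meets both divergence constraints.

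\subsection{Converse}
Suppose that $\R>\max_PJ(P,\lambda)$ for some $\lambda$, and put
\begin{equation}\label{eq:vec}
\chi(P,v):=\big(\Phi(P,\lambda,v)-\R,\ K(P,V)-\Ec,\ K(P,T)-\Es\big).
\end{equation}
Each coordinate is bounded, concave in $P$ and convex in $v$. Mix a minimizer of \eqref{eq:J} with a small fixed fraction of $(W_c,W_s)$. This shows that there is $\sigma>0$ such that, for every $P$, some $v$ makes all three coordinates at most $-2\sigma$.

By the minimax theorem, for every pmf $w$ on the coordinates there is a $v$ with $\langle w,\chi(P,v)\rangle\le-2\sigma$ for all $P$. Apply Lemma~\ref{lem:ew} to $r_j=\chi(P_j,v_j)+2\sigma(1,1,1)$. For large $k$, nature can choose $v_j$ before $P_j$ so that every coordinate of $\bar\chi$ is at most $-\sigma$. It plays the common echo marginal of $v_j$.

With $\sigma'=\sigma/(1+\lambda)$, the first coordinate gives $\bar I\le\R-\sigma'$ or $\bar d_*\ge\D+\sigma'$. Since $H_\theta(P,T_Z)\le K(P,T)-\theta d_*(P,T)$, the play is $\sigma'$-bad in both cases. Lemma~\ref{lem:bad} proves \eqref{eq:single}.

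\subsection{A Sufficient Condition}
For $a\ge1$ and $\beta>0$ let
\begin{equation}\label{eq:L}
L(P,\lambda,v):=I(P,V)+a\big(K(P,V)-\Ec\big)+\lambda\big[\D-d_{\hat s^*}(P,T)+\beta\big(K(P,T)-\Es\big)\big].
\end{equation}
The quadruple $(\R,\D,\Ec,\Es)$ is achievable if
\begin{equation}\label{eq:suff}
\text{for every }\lambda>0\text{ there is a }P\text{ with }\min_vL(P,\lambda,v)\ge\R .
\end{equation}
Indeed, this $P$ satisfies $(1+a)\phi_{1/a}(P,U)+\lambda(1+\beta)\psi_{1/\beta}(P,U)\ge0$ for all $U$, and varying $\lambda$ gives every positive ratio of weights. Lemma~\ref{lem:ew}, applied to $r_j=-(\phi_{1/a},\psi_{1/\beta})(P_j,U_j)$, yields a strategy that moves first and has margin at least $-\mathsf B\sqrt{2\log2/k}$. Apply Lemma~\ref{lem:code} and let $k\to\infty$.

\subsection{Tightness}
Let $\D$ be regular and $\tau=\max\{\Ec,\Es\}$. The symbols $O(\cdot)$ and $o(1)$ now refer to $\tau\to0$, uniformly in the ratio $\Ec/\Es$, and $\|\cdot\|$ is the $\ell_1$ norm. Put $\Phi_0(P,\lambda):=I(P)+\lambda(\D-c(P))$. Let $\mathcal N$ be the set of pmfs on $\mathcal X_0$ with $P\ge P_0/2$.

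For $P\in\mathcal N$, we take the rows of $v$ outside $\mathcal X_0$ to be the true ones. By Pinsker's inequality, a feasible $v$ is then within $O(\sqrt\tau)$ of $(W_c,W_s)$. For small $\tau$ it has the same support as $(W_c,W_s)$, and $d_*(P,T)=d_{\hat s^*}(P,T)$ by (iii).

\emph{Step 1: The maximizers lie in $\mathcal N$.}
By (i), $Q_0$ has full support. We have
\begin{equation}
\Phi_0(P,\lambda_0)=\lambda_0\D+\sum_xP(x)\big[D(W_Y(\cdot|x)\|Q_0)-\lambda_0c(x)\big]-D(P_Y\|Q_0).
\end{equation}
By (i) and (ii), $P_0$ is the unique maximizer, and the maximum is $\mathsf C(\D)$. Pinsker's inequality gives $J\to\Phi_0$ uniformly for bounded $\lambda$. So the maximizers of $J(\cdot,\lambda)$ tend to $P_0$ as $(\lambda,\tau)\to(\lambda_0,0)$.

Suppose that such a maximizer is $P=(1-\zeta)\tilde P+\zeta P'$, with $\zeta>0$, $\tilde P$ supported on $\mathcal X_0$ and $P'$ supported outside $\mathcal X_0$. A pair $v$ attaining $J(\tilde P,\lambda)$ is feasible for $P$. By concavity,
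\begin{equation}
J(P,\lambda)\le\Phi(P,\lambda,v)\le J(\tilde P,\lambda)+\zeta\,\langle\nabla_P\Phi(\tilde P,\lambda,v),P'-\tilde P\rangle .
\end{equation}
Up to an additive constant, the gradient tends to the function in (i). The inner product is therefore eventually negative, a contradiction. Hence there is an arbitrarily short interval $\mathcal L=[\lambda_-,\lambda_+]$, with $0<\lambda_-<\lambda_0<\lambda_+$, such that for $\lambda\in\mathcal L$ and small $\tau$ all maximizers of $J(\cdot,\lambda)$ lie in the relative interior of $\mathcal N$.

\emph{Step 2: $J(\cdot,\lambda)$ is strictly concave on $\mathcal N$.}
We first describe a rescaling. Let $w$ be a fixed pmf, and let $q\ne w$ have the same support, with $\|q-w\|=O(\sqrt\tau)$. The function $\omega(t):=D(w+t(q-w)\|w)/D(q\|w)$, $t\ge0$, has $\omega(0)=\omega'(0)=0$ and $\omega''=2+o(1)$ on bounded intervals. Put $q^{[r]}:=w+\omega^{-1}(r)(q-w)$, and $w^{[r]}:=w$. Then $q^{[1]}=q$ and $D(q^{[r]}\|w)=rD(q\|w)$. On compact subsets of $(0,\infty)$, the map $r\mapsto q^{[r]}-w$ has $C^2$ norm $O(\sqrt\tau)$.

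Fix $P\in\mathcal N$ and $\lambda\in\mathcal L$. Let $v$ attain $J(P,\lambda)$ and have echo marginal $U$. For $P'\in\mathcal N$, define $v(P')$ by rescaling each conditional pmf about the corresponding true one:
\begin{equation}
U'_x=U_x^{[P(x)/P'(x)]},\quad V'(\cdot|x,z)=V(\cdot|x,z)^{[r]},\quad T'(\cdot|x,z)=T(\cdot|x,z)^{[r]},\quad r=\frac{P(x)U(z|x)}{P'(x)U'(z|x)}.
\end{equation}
By the chain rule both divergences are unchanged, so $v(P')$ is feasible for $P'$. Also $v(P)=v$, and $P'\mapsto v(P')-(W_c,W_s)$ has $C^2$ norm $O(\sqrt\tau)$.

Thus $P'\mapsto\Phi(P',\lambda,v(P'))$ majorizes $J(\cdot,\lambda)$ on $\mathcal N$ and equals it at $P$. Its Hessian is within $o(1)$ of that of $I(P')$. The latter is the form $u\mapsto-\sum_y(\sum_xu(x)W_Y(y|x))^2/P'_Y(y)$, which is uniformly negative definite by (ii). So $J(\cdot,\lambda)$ is touched from above at every point by a strictly concave function, and is itself strictly concave. Its maximizer $P_\lambda$ is therefore unique, and continuous in $\lambda\in\mathcal L$.

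\emph{Step 3: Choice of $\lambda$.}
For $\lambda\ne\lambda_0$, the pmf $P_0$ does not maximize $\Phi_0(\cdot,\lambda)$, because $c$ is not constant on $\mathcal X_0$. Any maximizer $P$ thus satisfies
\begin{equation}
\Phi_0(P,\lambda)>\Phi_0(P_0,\lambda)=\Phi_0(P_0,\lambda_0)\ge\Phi_0(P,\lambda_0),
\end{equation}
that is, $(\lambda-\lambda_0)(\D-c(P))>0$.

Let $\mathcal D_\lambda$ be the set of values $d_*(P_\lambda,T)$ over the pairs attaining $J(P_\lambda,\lambda)$. These pairs form a compact convex set, so $\mathcal D_\lambda$ is a compact interval. It has a closed graph in $\lambda$. Since $J\to\Phi_0$ uniformly, for small $\tau$ it lies above $\D$ at $\lambda_-$ and below $\D$ at $\lambda_+$. As $\mathcal L$ is connected, $\D\in\mathcal D_{\lambda^*}$ for some $\lambda^*\in\mathcal L$.

Let $P^*=P_{\lambda^*}$, let $v^*$ be a minimizer with $d_*(P^*,T^*)=\D$, and put $\R^*=J(P^*,\lambda^*)$. Then $\R^*\ge\mathsf C(\D,\Ec,\Es)$. It remains to verify \eqref{eq:suff} for $\R^*$, and we do so using only the letters of $\mathcal X_0$.

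\emph{Step 4: The multipliers.}
Slater's condition holds in \eqref{eq:J}. So there are $a,\beta\ge0$ such that $v^*$ minimizes the expression $L(P^*,\lambda^*,\cdot)$ of \eqref{eq:L} over all pairs with $V_Z=T_Z$, and
\begin{equation}\label{eq:cs}
a\big(K(P^*,V^*)-\Ec\big)=\beta\big(K(P^*,T^*)-\Es\big)=0.
\end{equation}
Let $Q_P$ be the $Y$-marginal of $PV^*$, let $Q^*=Q_{P^*}$, and put
\begin{equation}\label{eq:A}
A_x(y,z):=\log\frac{V^*(y|x)}{Q^*(y)}+a\log\frac{V^*(y,z|x)}{W_c(y,z|x)},\qquad
A_x'(s,z):=-d(s,\hat s^*(x,z))+\beta\log\frac{T^*(s,z|x)}{W_s(s,z|x)}.
\end{equation}
All permitted entries of $v^*$ are positive. Stationarity therefore says that $A_x$ and $A_x'$ depend only on $z$, and that $A_x+\lambda^*A_x'$ is constant in $z$.

The logarithms that multiply $a$ and $\beta$ tend to $0$. The first terms in \eqref{eq:A} are bounded. By (iv), and with $\mathcal L$ short enough, each of them varies by at least a fixed positive amount for some fixed $(x,z)$. Hence $a,\beta\to\infty$, and in particular $a\ge1$ and $\beta>0$.

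Let $U^*$ be the echo marginal of $v^*$ and $l_x(z):=\log\frac{U^*(z|x)}{W_Z(z|x)}$. Solving \eqref{eq:A} for $V^*(y,z|x)$ and $T^*(s,z|x)$, and summing over $y$ and $s$, gives $al_x=A_x+O(1)$ and $\beta l_x=A_x'+O(1)$. Thus $(a+\lambda^*\beta)l_x$ is within $O(1)$ of a constant. Since $\min_zl_x\le0\le\max_zl_x$, it is $O(1)$.

Consequently $A_x'=O(1)$, and $\log(T^*/W_s)=O(1/\beta)$. This gives $\beta D(T_x^*\|W_{s,x})=O(1/\beta)$, and $\beta\Es=O(1/\beta)$ by \eqref{eq:cs}. Therefore
\begin{equation}\label{eq:m}
m(x):=\D-\E_{T_x^*}[d(S,\hat s^*(x,Z))]+\beta\big(D(T_x^*\|W_{s,x})-\Es\big)=\D-c(x)+o(1),
\end{equation}
and $\langle P^*,m\rangle=0$ by Step 3 and \eqref{eq:cs}.

\emph{Step 5: Verification of \eqref{eq:suff}.}
Let $P\ge P_0/4$ be a pmf on $\mathcal X_0$, let $\lambda\ge0$, and let $v$ be any pair, with echo marginal $U$. Bound the convex function $I(P,\cdot)$ from below by its tangent at $V^*$, expand the two divergences exactly about $v^*$, and use stationarity. This gives
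\begin{align}
L(P,\lambda,v)-L(P,\lambda,v^*)\ge\sum_xP(x)\Big[&\Big\langle\log\frac{Q^*}{Q_P},V_x-V_x^*\Big\rangle+(\lambda-\lambda^*)\langle A_x',U_x-U_x^*\rangle\notag\\
&+aD(V_x\|V_x^*)+\lambda\beta D(T_x\|T_x^*)\Big].
\end{align}
By Pinsker's inequality, the last two terms sum to at least $\frac a4\|V_x-V_x^*\|^2+\frac{a+\lambda\beta}4\|U_x-U_x^*\|^2$. We have $\log(Q^*/Q_P)=O(\|P-P^*\|)$, $A_x'=O(1)$ and $a,\beta\to\infty$. Completing the squares yields, uniformly in $P$ and $\lambda$,
\begin{equation}\label{eq:low}
\min_vL(P,\lambda,v)\ge L(P,\lambda,v^*)-o(1)\Big[\|P-P^*\|^2+\frac{(\lambda-\lambda^*)^2}{1+\lambda}\Big].
\end{equation}

For $P\in\mathcal N$, weak duality gives $\min_vL(P,\lambda^*,v)\le J(P,\lambda^*)\le\R^*=L(P^*,\lambda^*,v^*)$. Since $P^*$ is interior to $\mathcal N$, \eqref{eq:low} shows that it is a stationary point of $L(\cdot,\lambda^*,v^*)$. This function is $I(\cdot,V^*)$ plus an affine function, so it equals $\R^*-D(Q_P\|Q^*)$. Moreover $L(P,\lambda,v^*)=L(P,\lambda^*,v^*)+(\lambda-\lambda^*)\langle P,m\rangle$. Hence, for a constant $b$ independent of $\tau$,
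\begin{equation}\label{eq:low2}
\min_vL(P,\lambda,v)\ge\R^*+(\lambda-\lambda^*)\langle P-P^*,m\rangle-b\|P-P^*\|^2-o(1)\frac{(\lambda-\lambda^*)^2}{1+\lambda}.
\end{equation}

By (ii) and \eqref{eq:m}, there are $x_1,x_2\in\mathcal X_0$ and a constant $b'>0$ with $m(x_1)-m(x_2)\ge b'$. Choose
\begin{equation}
P=P^*+\zeta\,\frac{\lambda-\lambda^*}{1+\lambda}\,(\mathbf 1_{x_1}-\mathbf 1_{x_2}),
\end{equation}
where the constant $\zeta>0$ is so small that $4b\zeta\le b'/2$ and $P\ge P_0/4$ for all $\lambda\ge0$. The right side of \eqref{eq:low2} is then at least
\begin{equation}
\R^*+\frac{(\lambda-\lambda^*)^2}{1+\lambda}\Big(\frac{\zeta b'}2-o(1)\Big)\ge\R^*
\end{equation}
for small $\tau$ and all $\lambda\ge0$. So $\R^*$ is achievable, and by the converse it equals $\mathsf C(\D,\Ec,\Es)$.

\section{Proof of Theorem~\ref{th4}}\label{app:rel}
A pmf attaining $F(\rho_0,\D)$ either has $I(P)=0$ or satisfies \eqref{eq:noisy}. In both cases $\R_0<\mathsf C(\D)$.

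Suppose that $F_{\rho_0}(P,W_Z)<\rho_0\R'$. The minimizer at $\rho_0$ then has $I(P,V)<\R'$. Take the smallest $\rho$ whose minimizer has $I(P,V)\le\R'$, as in \eqref{eq:smallest}. Together with weak duality, this gives
\begin{equation}\label{eq:dual}
\min_{V:\ V_Z=W_Z,\ I(P,V)\le\R'}K(P,V)=\max_{0\le\rho\le\rho_0}[F_\rho(P,W_Z)-\rho\R'].
\end{equation}
The choice $\R'=\R$ proves the second equality in \eqref{eq:pin}.

\emph{Achievability.} Fix $\rho\le\rho_0$ and $\eta>0$. Let $P$ attain $F(\rho,\D)$ and let $P'$ attain $E_0(\rho)$. Use the code of Section~\ref{sec:ach} at rate $\R$, with the Bayes estimator and the following strategy. Play $P$ until a round ends with $\|PU_j-PW_Z\|>\eta$, and play $P'$ afterwards.

For every codebook, the probability of a switch tends to $0$ uniformly as $\ell\to\infty$. Hence $\Delta^{(n)}\to c(P)\le\D$. Rounds before the one that triggers the switch have $F_\rho\ge F(\rho,\D)-\eta'$, where $\eta'\to0$ with $\eta$. The triggering round has $F_\rho\ge0$, and later rounds have $F_\rho\ge E_0(\rho)\ge F(\rho,\D)$. By \eqref{eq:rc}, the exponent is at least $(1-1/k)F(\rho,\D)-\eta'-\rho\R$. Let $k\to\infty$ and $\eta\to0$.

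\emph{Converse.} Fix $\R'\in(\R_0,\R)$. Take $\eta>0$ so small that $\R'<\R-\eta$ and $F(\rho_0,\D+2\eta)<\rho_0\R'$. Consider a code with rate at least $\R-\eta$ and $\Delta^{(n)}\le\D+\eta$. By \eqref{eq:post}, $\E[\frac1n\sum_ic(X_i)]\le\D+\eta$. By Markov's inequality, some input type $P$ with $c(P)\le\D+2\eta$ has probability at least $1/\poly$ under the true echo law.

Lemma~\ref{lem:com}(a), with $k=1$ and $U_1=W_Z$, and \eqref{eq:dual} bound the exponent by $\max_{\rho\le\rho_0}[F(\rho,\D+2\eta)-\rho\R']$. By compactness, this tends to the value in \eqref{eq:pin} as $\eta\downarrow0$ and $\R'\uparrow\R$.

\section{Proof of Proposition~\ref{prop2}}\label{app:exp}
We use the notation of Appendix~\ref{app:single}. Let $P\in\mathcal N$ and $\lambda\in\mathcal L$, and let $v$ be feasible with echo marginal $U$. By Taylor's theorem, $\Phi(P,\lambda,v)-\Phi_0(P,\lambda)$ equals, up to $O(\tau)$,
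\begin{align}
&\sum_{x,z}P(x)\big(U(z|x)-W_Z(z|x)\big)\E[\imath-\lambda\mathsf d|x,z]\notag\\
&\quad+\sum_{x,z}P(x)W_Z(z|x)\Big[\big\langle\imath,V(\cdot|x,z)-W_c(\cdot|x,z)\big\rangle-\lambda\big\langle\mathsf d,T(\cdot|x,z)-W_s(\cdot|x,z)\big\rangle\Big].
\end{align}
If $K(P,U)=\kappa$, the chain rule leaves the budgets $\Ec-\kappa$ and $\Es-\kappa$ for the two conditional kernels. Each divergence is $\frac12(1+O(\sqrt\tau))$ times the corresponding $\chi^2$-divergence. Apply the Cauchy--Schwarz inequality to each of the three perturbations; equality can be attained in each. This gives
\begin{equation}
J(P,\lambda)=\Phi_0(P,\lambda)-\Gamma(P,\lambda)+O(\tau),
\end{equation}
where $\Gamma(P,\lambda)$ is \eqref{eq:Gamma} with the variances evaluated at $(P,\lambda)$.

Since $\mathcal L$ can be taken arbitrarily short, we may let $\lambda^*\to\lambda_0$, and we have $P_{\lambda_0}\to P_0$. The first claim now follows from
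\begin{equation}
J(P_0,\lambda^*)\le\mathsf C(\D,\Ec,\Es)\le J(P_{\lambda_0},\lambda_0),\qquad
\Phi_0(P_{\lambda_0},\lambda_0)\le\mathsf C(\D)=\Phi_0(P_0,\lambda^*).
\end{equation}

Let $J'$ be \eqref{eq:J} without the constraint $V_Z=T_Z$, and suppose that $\R>\max_PJ'(P,\lambda_0)$. As after \eqref{eq:vec}, there is $\sigma'>0$ such that every $P$ admits $V$ and $T$ for which one of the one-round plays $(P,V_Z)$ and $(P,T_Z)$ is $\sigma'$-bad. The most frequent codeword type of an open-loop code has probability at least $1/\poly$ under every echo law. Lemma~\ref{lem:com} therefore rules out this rate.

Step~1 applies to $J'$ without change, so its maximizers lie in $\mathcal N$ and tend to $P_0$. Applying Cauchy--Schwarz separately to $V$ and to $T$ gives $\max_PJ'(P,\lambda_0)\le\mathsf C(\D)-\sqrt{2\mathsf V_c'\Ec}-\sqrt{2\mathsf V_s'\Es}+o(\sqrt\tau)$, which is the second claim.

\end{document}
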